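\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\fp}{\bullet}
\newcommand{\eps}{\epsilon}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Sym}{\mathbb{S}^{N\times N}}
\newcommand{\PSD}{\mathbb{S}^{N\times N}_{+}}
\newcommand{\Tsum}{\sum_{t=1}^{T}}

\title{The log-determinant regret bound by a difference of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online linear optimization over positive semi-definite matrices
with trace at most $\tau$ and diagonal entries at most $\beta$, against loss
matrices of entrywise $\ell_1$-norm at most $g_1$.
Moridomi, Hatano and Takimoto proved that Follow the Regularized Leader (FTRL)
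with the log-determinant regularizer has regret at most
$175g_1\sqrt{\beta\tau T}$ after $T$ rounds.
Their proof, like the shorter ones that can be assembled from other work,
first estimates the curvature of the regularizer and then converts curvature
into stability of the decisions.
We replace both stages by the identity $(x+y)(x-y)=x^2-y^2$, written under a
trace. The resulting proof is self-contained, uses neither the Hessian nor
strong convexity, and gives the bound $4g_1\sqrt{\beta\tau T}$ for the same
algorithm.
\end{abstract}

\section{Introduction}

In many online prediction tasks, the learner maintains a large matrix but is
tested on only a few entries at a time. Collaborative filtering is a typical
case: the matrix holds a predicted rating for each user and each item, and one
round concerns one rating. The learner is judged by its regret, the amount by
which its total loss exceeds that of the best fixed matrix in a given class.

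Hazan, Kale and Shalev-Shwartz~\cite{HKS} turned a broad family of such tasks
into online semi-definite programming (online SDP) problems. There the
decisions are $N\times N$ positive semi-definite matrices with bounded trace
and diagonal, and the losses are linear and sparse. Their algorithm is based on
the von Neumann entropy, and its regret bound carries a factor $\sqrt{\ln N}$.
Christiano~\cite{Christiano} removed this factor for online max-cut and related
local learning problems by running Follow the Regularized Leader (FTRL) with
the log-determinant regularizer. Moridomi, Hatano and
Takimoto~\cite[Theorem~5.1]{MHT} then removed it for the whole family.
Theirs is the theorem that we prove again.

The difficulty in the theorem is to show that consecutive decisions are stable,
with no dependence on $N$. Both \cite{Christiano} and \cite{MHT} do this through
a strong convexity inequality, derived from the entropy of Gaussian
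distributions. A shorter route goes through the Hessian. Awasthi, Charikar, Lai
and Risteski~\cite{ACLR} took it for local learning, and Chen and
Zhang~\cite[Lemma~2.5]{CZ} recently gave a concise Hessian proof of the strong
convexity inequality. The latter, followed by the textbook analysis of FTRL, is
the simplest earlier proof of the theorem that we know. It still has two
stages: a curvature estimate along a segment, and an argument that passes from
curvature to stability.

In this paper, we obtain stability directly from the optimality conditions of
two consecutive decisions. The contributions are the following.
\begin{enumerate}
\item We prove a stability inequality by expanding one difference of squares
(Lemma~\ref{lem:main}). It holds for every compact convex decision space, every
symmetric loss matrix and every learning rate.
\item We deduce the theorem of Moridomi et al.\ for the same algorithm and for
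all values of the parameters, with the constant $4$ in place of $175$
(Theorem~\ref{thm:main}).
\item We note that the same inequality also yields the regret bounds of Awasthi
et al.~\cite{ACLR} and of Liu et al.~\cite{LMHT}.
\end{enumerate}

\section{Problem setting}

This section fixes the notation and the problem, which follow~\cite{MHT}.

\subsection{Notations}

The real symmetric $N\times N$ matrices form the space $\Sym$, the positive
semi-definite ones form the cone $\PSD$, and $E$ is the identity.
For $P,Q\in\Sym$ we put $P\fp Q=\sum_{i,j}P_{i,j}Q_{i,j}=\Tr(PQ)$.
We use two elementary facts about $P,Q\in\PSD$:
\begin{equation}\label{eq:psd}
  \Tr(PQ)\ge 0
  \qquad\text{and}\qquad
  |P_{i,j}|\le\max_k P_{k,k}.
\end{equation}
For the first, write $Q$ as a sum of matrices $vv^\T$.
The second follows from $P_{i,j}^2\le P_{i,i}P_{j,j}$.

\subsection{Online SDP problem}

An instance $(\calK,\calL)$ consists of a nonempty compact convex decision space
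$\calK\subseteq\PSD$ and a loss space $\calL\subseteq\Sym$.
At time $t=1,\dots,T$ the learner commits to $X_t\in\calK$, after which the
adversary reveals $L_t\in\calL$ and the learner pays $L_t\fp X_t$.
The regret is
\[
  \Reg(T,\calK,\calL)=\max_{U\in\calK}\Tsum L_t\fp(X_t-U).
\]
For $\beta,\tau,g_1>0$, the instance studied by Moridomi et al.\ is
\begin{align*}
  \tilde\calK&=\{X\in\PSD:\ \Tr(X)\le\tau,\ X_{i,i}\le\beta
      \text{ for all } i\},\\
  \tilde\calL&=\{L\in\Sym:\ \textstyle\sum_{i,j}|L_{i,j}|\le g_1\}.
\end{align*}

\section{FTRL and its regret bounds by earlier derivations}

Given $\eta,\eps>0$, define the log-determinant regularizer and the objectives
\[
  R(X)=-\ln\det(X+\eps E),
  \qquad
  F_t(X)=R(X)+\eta\sum_{s=1}^{t}L_s\fp X .
\]
FTRL takes $X_t$ to be a minimizer of $F_{t-1}$ over $\calK$, and we define
$X_{T+1}$ by the same rule. Since
$\det(A+hD)=\det(A)\,(1+h\Tr(A^{-1}D)+O(h^2))$ for invertible $A$, we have
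\begin{equation}\label{eq:grad}
  \nabla R(X)=-(X+\eps E)^{-1}.
\end{equation}
The two subsections below serve only for comparison. Our proof uses nothing
from them.

\subsection{The derivation through Gaussian entropy}

Following Christiano, Moridomi et al.\ regard two shifted decision matrices as
covariances of Gaussians. A gap in one entry gives a gap between the
characteristic functions, and hence a lower bound on the total variation
distance. Strong concavity of differential entropy and the maximum entropy
property of Gaussians turn this into strong convexity of $R$. A further lemma
derives stability from strong convexity.

\subsection{The derivations through the Hessian}

Chen and Zhang~\cite{CZ} differentiate $R$ twice along a segment. They express
the second derivative as a squared Frobenius norm by means of matrix square
roots, compare this norm with single entries by the Cauchy--Schwarz inequality,
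and pass from the second derivative to strong convexity. Their application is
to random graphs, and they state no regret bound. After rescaling, however,
their estimate can be inserted into the general theorem for strongly convex
regularizers~\cite[Theorem~2.11]{SS}. This also gives the constant~$4$, so our
gain over this route lies in the argument and not in the constant.

Awasthi et al.~\cite{ACLR} compute the inverse of the Hessian, bound its
quadratic form entry by entry, and apply a general second-order regret theorem
of Hazan~\cite{Hazan}. Analyses of the log-determinant in other settings
\cite{ZAK,LWZ} use the local norms of the Hessian, with a learning rate small
enough to keep consecutive decisions close.

\section{Main results}

The proof consists of a standard lemma and the main lemma.
In both, $\calK\subseteq\PSD$ is any nonempty compact convex set on which the
trace is at most $\tau$, and the losses $L_t\in\Sym$ and the parameters
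$\eta,\eps>0$ are arbitrary. We write
\[
  A_t=X_t+\eps E .
\]

\subsection{The regret with one step of lookahead}

The first lemma is the be-the-leader inequality of Kalai and Vempala~\cite{KV},
with the range of $R$ bounded as in~\cite{MHT}. Each of the derivations above
needs this step as well.

\begin{lemm}\label{lem:btl}
For every $U\in\calK$, we have $\Tsum L_t\fp(X_{t+1}-U)\le\tau/(\eps\eta)$.
\end{lemm}

\begin{proof}
Since $X_t$ minimizes $F_{t-1}$, we have
$F_t(X_{t+1})\ge F_{t-1}(X_t)+\eta L_t\fp X_{t+1}$. Summing over $t$ gives
\[
  R(X_1)+\eta\Tsum L_t\fp X_{t+1}
  \le F_T(X_{T+1})\le F_T(U)=R(U)+\eta\Tsum L_t\fp U .
\]
Applying $\eps\le\eps+\lambda\le\eps e^{\lambda/\eps}$ to the eigenvalues
$\lambda$ of any $X\in\calK$ gives
$\eps^N\le\det(X+\eps E)\le\eps^Ne^{\tau/\eps}$.
Hence $R(U)-R(X_1)\le\tau/\eps$.
\end{proof}

\subsection{Stability of the log-determinant regularizer}

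What remains is the cost of playing $X_t$ instead of $X_{t+1}$.

\begin{lemm}[Main lemma]\label{lem:main}
In every round,
\[
  L_t\fp(X_t-X_{t+1})\le\eta\Tr(L_tA_tL_tA_{t+1}).
\]
\end{lemm}

\begin{proof}
Put $A=A_t$, $B=A_{t+1}$ and $M=\eta L_t$, so that $A-B=X_t-X_{t+1}$.
By~\eqref{eq:grad}, the matrix $W=\nabla F_t(X_{t+1})-\nabla F_{t-1}(X_t)$
equals $M+A^{-1}-B^{-1}$. Thus
\[
  A-B=A(M-W)B .
\]
At a minimizer over a convex set, the derivative toward any other point of the
set is nonnegative. So $\nabla F_t(X_{t+1})\fp(A-B)\ge0$ and
$\nabla F_{t-1}(X_t)\fp(B-A)\ge0$, and these add up to $W\fp(A-B)\ge0$.
Therefore
\begin{align*}
  M\fp(A-B)\le(M+W)\fp(A-B)
  &=\Tr\bigl((M+W)A(M-W)B\bigr)\\
  &=\Tr(MAMB)-\Tr(WAWB).
\end{align*}
The cross terms cancel because all four matrices are symmetric:
$\Tr(WAMB)=\Tr(BMAW)=\Tr(MAWB)$.
Finally, $\Tr(WAWB)\ge0$ by~\eqref{eq:psd}, as $WAW$ and $B$ lie in $\PSD$.
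Drop this term and divide by $\eta$.
\end{proof}

Adding the two lemmas, we obtain
\begin{equation}\label{eq:regret}
  \Reg(T,\calK,\calL)\le\frac{\tau}{\eps\eta}
     +\eta\Tsum\Tr(L_tA_tL_tA_{t+1}).
\end{equation}

\begin{theo}[Main theorem]\label{thm:main}
Let $\calK$ be $\tilde\calK$ or any nonempty closed convex subset of it, and let
$T\ge1$. With $\eps=\beta$ and $\eta=\sqrt{\tau/(4\beta^3g_1^2T)}$, FTRL with the
regularizer $R(X)=-\ln\det(X+\eps E)$ satisfies
\[
  \Reg(T,\calK,\tilde\calL)\le4g_1\sqrt{\beta\tau T}.
\]
\end{theo}

\begin{proof}
By~\eqref{eq:psd}, all entries of $A=A_t$ and $B=A_{t+1}$ lie in
$[-2\beta,2\beta]$. For $L\in\tilde\calL$ it follows that
\[
  \Tr(LALB)=\sum_{i,j,k,l}L_{i,j}A_{j,k}L_{k,l}B_{l,i}\le4\beta^2g_1^2 .
\]
So \eqref{eq:regret} bounds the regret by $\tau/(\beta\eta)+4\eta\beta^2g_1^2T$,
and each of these two terms equals $2g_1\sqrt{\beta\tau T}$.
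\end{proof}

The case $\calK=\tilde\calK$ implies Theorem~5.1 of~\cite{MHT}, whose proof is
now complete.

The ingredients of Lemma~\ref{lem:main} are classical. Adding two optimality
conditions is the usual way to show that projections and proximal maps are
nonexpansive~\cite{Moreau}, and $A-B=A(B^{-1}-A^{-1})B$ is the resolvent
identity. The entrywise estimate in the last proof parallels the one that
Awasthi et al.~\cite{ACLR} make for the inverse Hessian.
We are not aware of an earlier statement of the lemma itself.
Its point is that the trace contains \emph{both} $A_t$ and $A_{t+1}$. With this
choice the lemma is an equality whenever both decisions are interior points of
$\calK$, since then $W=0$. There is thus no Taylor remainder to control, and
the constraints contribute only terms of the favorable sign.

\subsection{The vector case and other decision spaces}

We close with four known results that follow with little further work.

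\medskip\noindent
\textbf{Vectors:}\quad
The diagonal matrices in $\tilde\calK$ form a closed convex set. Hence the Burg
entropy $-\sum_i\ln(x_i+\beta)$ has regret at most $4g_1\sqrt{\beta\tau T}$ over
$\{x\in[0,\beta]^N:\sum_ix_i\le\tau\}$, against loss vectors of $\ell_1$-norm at
most $g_1$. In~\cite{MHT} this constant comes from a separate argument for
vectors.

\medskip\noindent
\textbf{Online matrix prediction:}\quad
Hazan et al.~\cite[Section~3.2]{HKS} reduce prediction against a
$(\beta,\tau)$-decomposable class, under convex $G$-Lipschitz losses, to an
online SDP problem. Its decision space is a closed convex subset of
$\tilde\calK$, and its losses lie in $\tilde\calL$ with $g_1=4G$.
Theorem~\ref{thm:main} therefore gives the bound $O(G\sqrt{\beta\tau T})$
of~\cite{MHT}.

\medskip\noindent
\textbf{Side information:}\quad
Liu et al.~\cite{LMHT} fix a positive definite $\Gamma$, replace the trace
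constraint by $\Tr(\Gamma X\Gamma)\le\tau$, and use the regularizer
$-\ln\det(\Gamma X\Gamma+\eps E)$. Apply~\eqref{eq:regret} to the decisions
$\Gamma X_t\Gamma$ and the losses $\Gamma^{-1}L_t\Gamma^{-1}$. The only effect is
to replace $A_t$ by $X_t+\eps\Gamma^{-2}$. With $\rho=\max_i(\Gamma^{-2})_{i,i}$
and $\eps=\beta/\rho$, this matrix again has entries in $[-2\beta,2\beta]$.
Optimizing $\eta$ gives regret at most $4g_1\sqrt{\rho\beta\tau T}$.

\medskip\noindent
\textbf{Online local learning:}\quad
With $n$ items and $k$ labels~\cite{Christiano,ACLR}, a decision is a positive
semi-definite $nk\times nk$ matrix with nonnegative entries, each of whose
$k\times k$ blocks sums to $1$. Thus we may take $\tau=n$. A symmetrized loss
matrix is bounded entrywise in absolute value by $(uv^\T+vu^\T)/2$, where $u$ and
$v$ are the indicator vectors of the indices of the two queried items. So
$\Tr(L_tA_tL_tA_{t+1})$ is at most an average of four products, each of a block
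sum of $A_t$ and a block sum of $A_{t+1}$. For $\eps=1/k$ every block sum is at
most $2$, and \eqref{eq:regret} gives $nk/\eta+4\eta T$. For the best $\eta$ this
is $4\sqrt{nkT}$, the rate proved in~\cite{ACLR}.

\section{Conclusion}

We have proved the regret bound of Moridomi, Hatano and Takimoto from two
properties of the log-determinant: its range is controlled by the trace, and its
gradient is a matrix inverse. The second property reduces the stability of FTRL
to a difference of squares, and even the convexity of the regularizer is never
invoked. We have not tried to find the best constant. It would also be
interesting to know which other matrix regularizers admit an exact two-point
calculation of this kind.

\end{document}
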